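# Best and worst cases of iterated roof duality for quadratic unconstrained binary optimization (QUBO)

Claude

*Autonomous unpublished manuscript*

## Abstract

The "iterated roof dual" of a QUBO problem was proposed in [E. Boros, P.L. Hammer, R. Sun, G. Tavares, A max-flow approach to improved lower bounds for quadratic unconstrained binary optimization (QUBO), Discrete Optimization 5 (2008) 501–529] as a fast substitute for the cubic dual. It is computed by one maximum flow for each of a sequence of roots, and its value depends on the roots and flows chosen. We ask how much of the cubic dual is lost in this way. We show that for every order of the roots the flows can be chosen so that nothing is lost. We then examine simple rules for choosing the flows, for functions of $n$ variables written as bi-forms (without a constant term). Flows of least total weight lose a factor $\Theta(n)$ in the worst case, and $\Theta(\sqrt n)$ if the roots are chosen in the best way. Minimum cost flows, with the price of an edge doubling repeatedly as the edge fills up, lose only a factor $O(\log n)$ for every order of the roots. No continuous, convex, non-decreasing cost of the relative loads guarantees a factor $o(\log n)$ for every order.

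*Keywords:* Quadratic unconstrained binary optimization; Iterated roof duality; Signed graphs; Cycle packing; Minimum cost flows

## 1. Introduction

Exact methods for maximum cuts, for ground states of spin glasses and for other QUBO problems depend on bounds that are both strong and cheap. Up to an additive constant, each of these problems asks for a lightest set of edges meeting all negative cycles of a weighted signed graph. Every fractional packing of negative cycles therefore yields a bound.

The cheapest classical bound is the *roof dual* of Hammer, Hansen and Simeone [9]. The next one in the hierarchy of Boros, Crama and Hammer [3,4] is the *cubic dual* $C_3$, the optimum of a much larger linear program. Boros, Hammer, Sun and Tavares [5] described both in terms of *nooses*, i.e. negative closed walks. The cubic dual is the value of a maximum packing of nooses. The roof dual is the value of a maximum packing of nooses through one vertex, the root, and can be found by one maximum flow. Subtracting this packing and repeating with new roots gives the *iterated roof dual* $\hat\rho$ of [5]. It lies between the two bounds, and it performed well in the experiments of [5]; see also [14]. We are not aware of any worst-case comparison of $\hat\rho$ with $C_3$.

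The procedure leaves open the order of the roots and the choice among the maximum flows at each root. In this paper we determine how much these choices matter. We show first that the procedure itself loses nothing: for any order of the roots, suitable flows give exactly $C_3$. Finding these flows amounts to computing $C_3$, so we turn to rules that need only one minimum cost flow per root.

The table gives the worst ratio $C_3/\hat\rho$ over bi-forms with at most $n$ variables. All flows are required to be minimal (Definition 2.3), and ties within a rule are broken unfavourably. The entry $O(\log n)$ is the only one for which we have no matching lower bound.

| Choice of the maximum flows | Worst roots | Best roots |
|---|---|---|
| Arbitrary | $\Theta(n)$ | $\Theta(n)$ |
| Least total weight | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| Least cost, for the best convex cost of the relative loads | $\Theta(\log n)$ | $O(\log n)$ |
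| Best possible | $1$ | $1$ |

Several earlier ideas are close to ours. Rooted relaxations of cycle covering problems were studied by Wahlström [15] and by Iwata, Yamaguchi and Yoshida [10], who use their persistency to build optimal integral covers by branching. Our first result concerns the packing side. It resembles the Lovász–Cherkassky theorem (see [13]), in which an optimal multiflow is also maximum at each single terminal. The separation of short and long cycles behind the factor $\sqrt n$ is familiar from greedy algorithms for disjoint paths and cycles [11,12].

Exponential prices are a standard tool for fractional packing [7], and they give logarithmic guarantees in online routing and packing [1,6]. Those online algorithms reject flow whose price is too high, whereas iterated roof duality must take a maximum flow at every root. For general multicommodity flows this obligation costs a factor $\Omega(n)$ under any routing. An example is a path on which the first commodity joins the two ends and the others join the ends of single edges. Our logarithmic bound therefore has to use a special property of nooses.

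Section 2 fixes the notation. In Section 3 we prove that the cubic dual can be attained, and in Section 4 we establish the guarantees for minimum cost flows. Section 5 contains the matching examples.

## 2. Notations and definitions

We follow the terminology of [5]. Let $G=(V,E)$ be a simple graph with $n$ vertices, signs $\sigma_e=\pm1$ and weights $\alpha_e>0$. Its *bi-form* is
$$f=\sum_{uv\in E:\ \sigma_{uv}=1}\alpha_{uv}(x_u\bar x_v+\bar x_ux_v)+\sum_{uv\in E:\ \sigma_{uv}=-1}\alpha_{uv}(x_ux_v+\bar x_u\bar x_v),$$
where $x_v\in\{0,1\}$ and $\bar x_v=1-x_v$. Every quadratic function of $n-1$ binary variables arises from a bi-form by fixing one variable to 1 and adding a constant. All ratios in this paper refer to the bi-form, without that constant.

The sign $\sigma(W)$ of a walk $W$ is the product of the signs along it. Its length is $|W|$, and $m_W(e)$ is the number of times it traverses $e$. A *noose* is a negative closed walk. Every noose contains a negative cycle. Complementing a variable reverses the signs of the edges at its vertex and preserves the signs of all closed walks.

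A *packing* for the weights $\alpha$ assigns numbers $\xi_N\ge0$ to finitely many nooses so that its *load* $\sum_N\xi_Nm_N$ is at most $\alpha$. Its value is $\operatorname{val}\xi=\sum_N\xi_N$. We use the following facts from [5, Section 3].

- The maximum value $\rho_r$ of a packing of nooses through $r$ is the roof dual of $f$ with $x_r=1$.
- The maximum value of a packing of nooses, or equivalently of negative cycles, is the cubic dual $C_3$. Moreover $C_3\le\min f$.

We write $\rho_r(\beta)$ and $C_3(\beta)$ for these maxima with other weights $\beta\ge0$. For a real $g>0$, let $\nu_g$ be the maximum value of a packing of negative cycles of length at most $g$. Thus $\nu_n=C_3$.

Order the ends of each edge $e=uv$ arbitrarily, and for $p\in\mathbb R^V$ put $(\nabla p)_e=p_u-\sigma_ep_v$.

**Definition 2.1.** A vector $F\in\mathbb R^E$ is an *$r$-flow* of value $t=\operatorname{val}F$ if
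$$\sum_{e\in E}F_e(\nabla p)_e=2t\,p_r\qquad\text{for all }p\in\mathbb R^V.\tag{2.1}$$
Its *load* is the vector $|F|=(|F_e|)_{e\in E}$, and its *total weight* is $\|F\|=\sum_e|F_e|$. It is *feasible* for $\alpha$ if $|F|\le\alpha$, and *maximum* if it has the largest value among the feasible $r$-flows.

Call $F_e$ the *outflow* of $e=uv$ at $u$, and $-\sigma_eF_e$ its outflow at $v$. The two outflows of a positive edge are opposite, and those of a negative edge are equal. Equation (2.1) says that the outflows add up to $2t$ at $r$ and to zero at every other vertex.

Let $W=v_0v_1\dots v_k$ be a walk, and let $s_i$ be the sign of its first $i$ edges. The expression $s_{i-1}p_{v_{i-1}}-s_ip_{v_i}$ equals $\pm(\nabla p)_e$ for $e=v_{i-1}v_i$. Adding these contributions $\pm1$ over all traversals gives a vector $\chi_W$ with $|\chi_W|\le m_W$ and
$$\sum_e\chi_W(e)(\nabla p)_e=p_{v_0}-\sigma(W)p_{v_k}.\tag{2.2}$$
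So a noose $N$ starting at $r$ gives an $r$-flow $\chi_N$ of value 1. For every negative cycle $C$ and every vertex $v$ on it we also obtain
$$2|p_v|\le\sum_{e\in C}|(\nabla p)_e|.\tag{2.3}$$

The next lemma restates the network model of [5, Section 4].

**Lemma 2.2.** *Let $F$ be an $r$-flow of value $t>0$. There are nooses $N$ starting at $r$ and numbers $\xi_N>0$ of sum $t$ such that*

(i) $\sum_N\xi_Nm_N\le|F|$;

(ii) *each traversal of an edge $e$ contributes $\operatorname{sgn}F_e$ to $\chi_N$;*

(iii) *each $N$ has fewer than $2n$ edges, visits $r$ only at its two ends, and never traverses an edge twice in succession.*

**Proof.** Let $N_f$ be the network with nodes $(v,\pm1)$, in which $e=uv$ gives the two edges from $(u,s)$ to $(v,s\sigma_e)$, $s=\pm1$. Send $F_e/2$ from $(u,1)$ to $(v,\sigma_e)$, and $F_e/2$ from $(v,-\sigma_e)$ to $(u,-1)$. By (2.1) this is an ordinary flow of value $t$ from $(r,1)$ to $(r,-1)$. Decompose it into simple paths and cycles that follow the direction of the flow. The projections of the paths to $G$ are the required nooses. □

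It follows that a maximum $r$-flow has value $\rho_r$.

**Definition 2.3.** An $r$-flow $F$ is *minimal* if every $r$-flow $F'$ of the same value with $|F'|\le|F|$ has $|F'|=|F|$.

For a minimal flow, equality holds in Lemma 2.2(i), since $\sum\xi_N\chi_N$ has the same value as $F$. The loads of the minimal maximum flows are the *roof minors* of [5].

**Definition 2.4.** A *run* starts with $\alpha^0=\alpha$. In step $i$ it selects a root $r_i$ and a minimal maximum $r_i$-flow $F^i$ for $\alpha^{i-1}$, and puts $\alpha^i=\alpha^{i-1}-|F^i|$. An edge is *saturated* when its remaining weight is zero. At the end of the run every negative cycle must contain a saturated edge. The *value* of the run is $\hat\rho=\sum_i\operatorname{val}F^i$.

After step $i$, the component of $r_i$ in the graph of unsaturated edges has no negative cycle, since otherwise $F^i$ could be increased. In [5] this component is discarded. Keeping it makes no difference, because no later minimal flow uses it. So the values of the runs are the iterated roof duals obtained with roof minors. A sequence of steps in which every vertex has been a root is a complete run.

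**Remark 2.5.** Every run satisfies $\hat\rho\le C_3\le(2n-1)\hat\rho$.

**Proof.** The decompositions of the flows $F^i$ together form a packing of value $\hat\rho$. On the other hand, the saturated edges meet all negative cycles, so their total weight is at least $C_3$. This weight is at most $\sum_i\|F^i\|$, which is at most $(2n-1)\hat\rho$ by minimality and Lemma 2.2. □

**Example 1.** Let $G=K_5$, with all edges negative and of weight 1. Then $\rho_r=2$ and $C_3=10/3$. Packing two edge-disjoint triangles at the first root leaves a positive 4-cycle, and gives $\hat\rho=2$. Alternatively, give weight $1/3$ to the six triangles through the first root, then to the three remaining triangles through the second root, and then to the last triangle. This is a run with $\hat\rho=2+1+1/3=C_3$.

## 3. Iterated roof duality and the cubic dual

In this section we show that the second run of Example 1 has a counterpart for every bi-form.

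**Theorem 3.1.** *For every bi-form and every ordering $r_1,\dots,r_n$ of its variables there is a run with these roots and with $\hat\rho=C_3$. For rational weights such a run can be found in polynomial time by linear programming.*

The proof rests on an exchange property. A root never has to cross a cycle of a given packing, because it can take that cycle over as the loop of a noose.

**Lemma 3.2.** *Let $\xi$ be a packing of negative cycles for weights $\beta\ge0$, and let $r\in V$. There are a minimal maximum $r$-flow $F$ for $\beta$ and a packing $\eta\le\xi$ for $\beta-|F|$ such that*
$$\operatorname{val}F+\operatorname{val}\eta\ge\operatorname{val}\xi.\tag{3.1}$$

**Proof.** Consider the pairs consisting of an $r$-flow $F$ and a vector $0\le\eta\le\xi$ that satisfy (3.1) and
$$|F|+\sum_C\eta_Cm_C\le\beta.$$
Call them admissible. They form a compact set containing $(0,\xi)$. Choose one with $\operatorname{val}F$ as large as possible, and call a cycle $C$ *active* if $\eta_C>0$.

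Suppose that some $r$-flow $F^*$ with $|F^*|\le\beta$ has a larger value than $F$. Let $N$ be one of the nooses given by Lemma 2.2 for $F^*-F$. For every initial segment $P$ of $N$ and every small $\varepsilon>0$, each coordinate of $F+\varepsilon\chi_P$ lies between the corresponding coordinates of $F$ and $F^*$. Hence
$$|F+\varepsilon\chi_P|\le\beta.\tag{3.2}$$

If $N$ has no vertex on an active cycle, then $\eta$ puts no load on its edges. So $(F+\varepsilon\chi_N,\eta)$ is admissible by (3.2), contrary to the choice of $F$.

Otherwise let $v$ be the first vertex of $N$ that lies on an active cycle, say $C$. Let $P$ be the segment of $N$ from $r$ to $v$, possibly without edges. No edge of $P$ lies on an active cycle. Traverse $C$ starting at $v$. By (2.2), the vector
$$H=2\chi_P+\sigma(P)\chi_C$$
is an $r$-flow of value 1. Replace $F$ by $F+\varepsilon H$ and decrease $\eta_C$ by $\varepsilon$. The capacities hold on $P$ by (3.2), and the combined load does not increase on $C$. The left side of (3.1) is unchanged. The new pair is therefore admissible, which is again a contradiction.

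Thus $F$ is maximum. Finally, replace it by a flow $F'$ of least total weight among those with the same value and $|F'|\le|F|$. This flow is minimal. □

Taking $\xi$ optimal gives a recursion for the cubic dual. The reverse inequality needed for it follows from Lemma 2.2.

**Corollary 3.3.** *For every $r\in V$,*
$$C_3(\alpha)=\rho_r(\alpha)+\max_FC_3(\alpha-|F|),$$
*where $F$ ranges over the minimal maximum $r$-flows.* □

**Proof of Theorem 3.1.** Consider the tuples $(F^1,\dots,F^n)$ in which $F^i$ is an $r_i$-flow of value $t_i\ge0$ and $\sum_i|F^i|\le\alpha$. Each tuple gives a packing of value $\sum_it_i$ by Lemma 2.2. Conversely, a cycle packing gives a tuple of the same total value if every cycle is assigned to one of its vertices. So the maximum of $\sum_it_i$ is $C_3$.

Choose a tuple that maximizes lexicographically
$$\Big(\sum_it_i,\ t_1,\ \dots,\ t_n,\ -\sum_i\|F^i\|\Big).$$
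After splitting the flows into positive and negative parts, this requires $n+2$ linear programs over successive faces of one polytope of polynomial size. The last objective makes every $F^i$ minimal.

Suppose that $i$ is the first index for which $F^i$ is not maximum for $\beta=\alpha-\sum_{j<i}|F^j|$. The weights $\beta$ admit a cycle packing of value $t_i+\dots+t_n$. Lemma 3.2 gives a maximum $r_i$-flow $F$ and a cycle packing $\eta$ for $\beta-|F|$ with at least the same combined value. The cycles used by $\eta$ avoid $r_1,\dots,r_i$, since the flows $F^1,\dots,F^{i-1},F$ are maximum. Assign these cycles to later roots. The resulting tuple has no smaller total value, the same $t_1,\dots,t_{i-1}$, and a larger $t_i$. This contradiction shows that the chosen tuple is a run. □

Guenin [8] proved that the linear relaxation of the negative cycle covering problem has an integral optimum for all non-negative weights if and only if the signed graph has no odd-$K_5$ minor. For such graphs $C_3=\min f$, and we obtain the following.

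**Corollary 3.4.** *If $G$ has no odd-$K_5$ minor, in particular if $G$ is planar, then for every order of the roots some run has $\hat\rho=\min f$.* □

## 4. Noose packing via minimum cost flows

In this section we consider rules that select each flow without regard to the later steps. Let $\ell^i_e=1-\alpha^i_e/\alpha_e$ be the *relative load* of $e$ after step $i$.

**Definition 4.1.** Let $\Phi:[0,1]\to\mathbb R$ be continuous, convex and non-decreasing. A run is a *$\Phi$-run* if each $F^i$ minimizes the cost
$$\sum_e\alpha_e\,\Phi\big(\ell_e^{i-1}+|F_e|/\alpha_e\big)$$
among the maximum $r_i$-flows for $\alpha^{i-1}$.

For an integer $K\ge1$, let $\Phi_K$ be the piecewise linear function with $\Phi_K(0)=0$ and slope $2^h$ on $(h/K,(h+1)/K)$, $h=0,\dots,K-1$. A $\Phi_1$-run, in which every flow has least total weight, is called a *shortest run*.

Among the flows of minimum cost, one of least total weight is minimal, so $\Phi$-runs exist for all choices of roots. The function $\Phi_K$ cuts every edge into $K$ equal slices with unit prices $1,2,\dots,2^{K-1}$. A step of a $\Phi_K$-run is therefore one ordinary minimum cost maximum flow computation in $N_f$, with each edge replaced by at most $K$ parallel edges. Averaging the result with its mirror image gives the required $r_i$-flow.

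The two results of this section are the following.

**Theorem 4.2.** *Every shortest run satisfies*
$$\nu_g\le g\,\hat\rho\quad\text{for all }g>0,\qquad\text{and}\qquad C_3\le2\Big(\hat\rho\sum_{v\in V}\rho_v\Big)^{1/2}.$$
*In particular, if the roof dual of the first root is at least the average of the numbers $\rho_v$, then $C_3\le2\sqrt n\,\hat\rho$.*

**Theorem 4.3.** *Every $\Phi_K$-run, with any choice of roots, satisfies*
$$(1-g\,2^{1-K})\,\nu_g\le K\hat\rho\qquad\text{for all }g>0.$$
*In particular, $C_3\le2K\hat\rho$ for $K=\lceil\log_2n\rceil+2$.*

The nooses of a run may be long and expensive, so the prices of the edges cannot be charged to $\hat\rho$ directly. We shall build a fractional cycle cover from truncated node potentials instead. Fix a $\Phi_K$-run, and let $\phi^-$ and $\phi^+$ be the left and right derivatives of $\Phi_K$.

**Lemma 4.4.** *For every step $i$ there is $p^i\in\mathbb R^V$ such that*

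(a) $|(\nabla p^i)_e|\le\phi^+(\ell^i_e)$ *whenever* $\ell^i_e<1$;

(b) $\operatorname{sgn}(F^i_e)\,(\nabla p^i)_e\ge\phi^-(\ell^i_e)$ *whenever* $F^i_e\ne0$.

**Proof.** With the flow value fixed at its maximum, step $i$ is a linear program. Let $p^i$ be optimal multipliers of the outflow equations at the vertices. Then $F^i_e$ minimizes
$$\alpha_e\Phi_K(\ell_e^{i-1}+|x|/\alpha_e)-x(\nabla p^i)_e$$
over $|x|\le\alpha_e^{i-1}$. Statements (a) and (b) follow from the optimality conditions of this problem in one variable. □

Let $\tau>0$. Let $q^i$ be obtained by truncating every coordinate of $p^i$ to the interval $[-\tau,\tau]$, and put
$$d^i_e=|(\nabla q^i)_e|,\qquad z_e=\sum_i(\ell_e^i-\ell_e^{i-1})\,d_e^i.$$
We write $d^i(C)$ and $z(C)$ for the sums over the edges of a cycle $C$.

**Lemma 4.5.** *The following hold.*

(i) $d^i_e\le\min\{|(\nabla p^i)_e|,2\tau\}$. *If $|p^i|\le\tau$ at both ends of $e$, then $d^i_e=|(\nabla p^i)_e|$.*

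(ii) *If a negative cycle $C$ has a vertex $v$ with $|p^i_v|\ge\tau$, then $d^i(C)\ge2\tau$.*

(iii) *Every cycle packing $\xi$ for $\alpha$ satisfies $\sum_C\xi_C\,z(C)\le2\tau\hat\rho$.*

**Proof.** Truncation is an odd, non-decreasing function with Lipschitz constant 1. This gives (i), and shows that $(\nabla q^i)_e$ is zero or has the sign of $(\nabla p^i)_e$. Statement (ii) is (2.3) applied to $q^i$. By Lemma 4.4(b) and (2.1),
$$\sum_e|F^i_e|\,d^i_e=\sum_eF^i_e(\nabla q^i)_e=2q^i_{r_i}\operatorname{val}F^i\le2\tau\operatorname{val}F^i.$$
Summing over $i$ gives $\sum_e\alpha_ez_e\le2\tau\hat\rho$, which implies (iii). □

**Proof of Theorem 4.2.** Here $\phi^-=\phi^+=1$. Take $\tau=g/2$, and let $C$ be a negative cycle with $|C|\le g$. We show that $z(C)\ge1$.

Let $i$ be the first step after which $C$ has a saturated edge. For $j<i$, Lemma 4.4(a) and (2.3) give $|p^j_v|\le|C|/2\le\tau$ on $C$. Hence $d^j_e\ge1$ for every $e\in C$ with $F^j_e\ne0$.

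The edges of $C$ that are saturated after step $i$ all have $F^i_e\ne0$. If $|p^i|\le\tau$ on $C$, each of them has $d^i_e\ge1$. Otherwise $d^i(C)\ge g\ge|C|$ by Lemma 4.5(ii), while the unsaturated edges have $d^i_e\le1$. In both cases some saturated edge $e\in C$ has $d^i_e\ge1$. For this edge $z_e\ge\ell^i_e=1$. Lemma 4.5(iii) now gives $\nu_g\le g\hat\rho$.

Next let $\xi$ be an optimal cycle packing. Its cycles through a vertex $v$ have total weight at most $\rho_v$, so $\sum_C\xi_C|C|\le\sum_v\rho_v$. Separating the cycles of length at most $g$ from the others, we get
$$C_3\le g\hat\rho+\frac1g\sum_v\rho_v.$$
Minimizing over $g$ proves the second inequality. The last statement follows from $\hat\rho\ge\rho_{r_1}$. □

**Proof of Theorem 4.3.** Take $2\tau=2^{K-1}$, and let $C$ be a negative cycle. In the step in which an edge of $C$ becomes saturated, Lemma 4.4(b) shows that the potential has absolute value at least $\tau$ at one of its ends. So there is a first step $i$ in which $|p^i_v|\ge\tau$ for some vertex $v$ of $C$.

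Fix $e\in C$, and put $d=d^i_e$ and $h=\lfloor K\ell^i_e\rfloor$. Then $d\le2^h$. This follows from Lemma 4.4(a) if $h<K$, and from $d\le2\tau$ if $h=K$.

For $j<i$ no truncation takes place on $C$, and so $d^j_e\ge\phi^-(\ell^j_e)$ whenever $F^j_e\ne0$. Since $\phi^-$ is non-decreasing,
$$z_e\ge\int_0^{\ell^i_e}\min\{\phi^-(s),d\}\,ds\ge\frac1K\sum_{b=0}^{h-1}\min\{2^b,d\}\ge\frac{\min\{2^h-1,d\}}K\ge\frac{d-1}K.$$
Summing over $C$ and using Lemma 4.5(ii), we obtain
$$z(C)\ge\frac{2^{K-1}-|C|}{K}.$$
The theorem follows from Lemma 4.5(iii), applied to a packing that attains $\nu_g$. For the last statement take $g=n$. □

**Remark 4.6.** Suppose that some optimal packing uses only cycles of length at most $g$. Then every shortest run loses at most a factor $g$. With $K=\lceil\log_2g\rceil+2$, every $\Phi_K$-run loses at most a factor $2K$. These bounds depend neither on $n$ nor on the roots.

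## 5. Worst-case examples

In this section we show that the factors $n$, $\sqrt n$ and $\log n$ obtained above have the right order.

**Theorem 5.1.** *For every $k\ge3$ there is a bi-form with $n=3k-2$ variables and $C_3\ge2k-3$, together with a root such that every shortest run starting there has value $1$.*

**Proof.** Take a path $v_0v_1\dots v_k$ whose last edge has weight 1 and whose other edges have weight 2. For $1\le i\le k-2$, join $v_i$ to $v_{i+2}$ by a new path of three edges. Join $v_{k-1}$ and $v_k$ to a new vertex $u$. All added edges have weight $2k$, and $uv_k$ is the only negative edge of the graph.

The added edges form a tree. Each edge $v_iv_{i+1}$ with $i\ge1$ closes a negative cycle with this tree. Packing these cycles gives $C_3\ge2(k-2)+1$.

A noose at $v_0$ must traverse $uv_k$. Both $u$ and $v_k$ are at distance $k$ from $v_0$, along unique shortest paths. Hence the only shortest noose at $v_0$, up to direction, follows the path to $v_{k-1}$, goes around the triangle $v_{k-1}uv_k$, and returns along the path.

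This noose is feasible with weight 1, and $\rho_{v_0}\le1$ because the only edge at $v_0$ has weight 2. By Lemma 2.2, the first flow of a shortest run from $v_0$ has exactly the load of this noose. It saturates the whole path $v_0\dots v_k$, and only the tree remains. □

In the next examples no choice of roots helps. All their edges are negative and have weight 1, so they are unweighted MAX-CUT problems.

**Theorem 5.2.** *For every $k\ge2$ there are unweighted MAX-CUT instances of maximum degree three with $C_3\ge k$ and the following properties.*

(i) *The first has $n=9k$. At every root there is a minimal maximum flow such that all runs starting with this flow have value at most $9/2$.*

(ii) *The second has $n=3k(2k+1)$. Every shortest run, with any choice of roots, has value at most $9/2$.*

**Proof.** Put $D=2k-1$, and let $L=2$ in (i) and $L=2k$ in (ii). Take a cycle $v_0v_1\dots v_{6k-1}$, the *rim*, with indices modulo $6k$. For each even $j$, join $v_j$ to $v_{j+D}$ by a new path of $L$ edges, a *chord*. There are $3k(L+1)$ vertices, and each lies on exactly one chord.

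Since $L$ and $6k$ are even and $D$ is odd, a closed walk made of rim edges and whole chords is negative exactly when it traverses an odd number of chords. For even $j$ with $0\le j<2k$, the chords starting at $v_j$, $v_{j+2k}$ and $v_{j+4k}$ form a negative cycle with three rim edges. These $k$ cycles are disjoint, so $C_3\ge k$.

Let $Z_j$ be the negative cycle formed by the chord starting at $v_j$ and the arc $v_jv_{j+1}\dots v_{j+D}$. The maps $j\mapsto j+2$ and $j\mapsto D-j$ induce automorphisms. We may therefore assume that the first root $r$ is $v_0$ or an inner vertex of the chord of $Z_0$.

*If the first step saturates all edges of $Z_0$, then $\hat\rho\le9/2$.* Indeed, a chord with an end among $v_1,\dots,v_{D-1}$ then lies on no cycle of unsaturated edges. The other remaining chords join $v_j$ to $v_{j+D}$ with $D<j<j+D<6k$. Along a negative cycle these chords change the index by an odd multiple of $D$. So the cycle contains at least $D$ of the $4k+1$ rim edges outside $Z_0$. The later steps thus collect at most $(4k+1)/D\le3$. The first step collects at most half the degree of $r$, which is at most $3/2$.

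(i) If $r$ is an inner vertex, take $F=\chi_{Z_0}$. If $r=v_0$, take $F=\chi_{Z_0}+\frac12\chi_N$, where $N$ goes to $v_{-1}$, around $Z_{-2k}$, and back to $v_0$. The cycles $Z_0$ and $Z_{-2k}$ are disjoint. So $F$ is feasible and saturates $Z_0$. It is maximum, because its value is half the degree of $r$.

Any flow $F'$ of the same value with $|F'|\le|F|$ has load 1 on all edges at $r$. The outflow equations at the other vertices then force $|F'|=|F|$. Hence $F$ is minimal.

(ii) Put $\Lambda=L+D$, and call $|N|-\Lambda$ the *excess* of a noose $N$. Three chords have total length $\Lambda+2k+1$, and a chord with the longer of its two rim arcs has length $\Lambda+2k+2$. So every noose has non-negative excess, and only the cycles $Z_j$ have excess zero. If $r$ is an inner vertex, then $Z_0$ is the only one of them through $r$, and the first step saturates it.

Let $r=v_0$, and decompose the first flow by Lemma 2.2. Its value is $3/2$. Comparison with the flow in (i) shows that
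$$\sum_N\xi_N(|N|-\Lambda)\le1.\tag{5.1}$$
The nooses that avoid the edge $v_0v_1$ have total weight at least $1/2$. If such a noose uses the chord at $v_0$, then by Lemma 2.2(iii) it contains the longer rim arc or traverses at least three chords. Its excess is then greater than 2. Otherwise it starts and ends with the edge $v_0v_{-1}$, and its excess is at least 2.

By (5.1), all these nooses have excess exactly 2, and all others have excess zero. So $Z_0$ is the only noose of the decomposition that uses the chord at $v_0$. Since all edges at $v_0$ are saturated, $Z_0$ has weight 1. □

The last example shows that the doubling prices of Theorem 4.3 are optimal up to a constant factor among the rules of Definition 4.1. Its pattern of pairwise merging blocks is reminiscent of the lower bounds for online assignment in [2].

**Theorem 5.3.** *For every $k\ge1$ there are a bi-form with at most $3\cdot16^k$ variables and an order of the roots such that, for every continuous, convex and non-decreasing $\Phi$, some $\Phi$-run with this order has $C_3\ge(k/4)\hat\rho$, where $C_3>0$.*

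The graph is a subdivided butterfly. Its branch vertices are the pairs $(j,a)$ with $0\le j\le k+1$ and $a\in\{0,1\}^k$. A *link of level $j$* is a path of $L_j=2^{k+2-j}$ edges of weight 1, from a lower end $(j-1,a)$ to an upper end $(j,b)$.

- For $1\le j\le k$ there is a link whenever $a$ and $b$ agree outside coordinate $j$. Its sign is $(-1)^{a_jb_j}$.
- For $j=k+1$ there are two links of opposite signs whenever $a=b$.

Put $R=8^k$ and $\delta=1/(R+k+1)$. Attach $R$ pendant vertices to each $(0,a)$ by positive edges of weight $2\delta$. There are $16^k$ pendant vertices and fewer than $8\cdot4^k$ others.

Every level has $2^{k+1}$ links. For $j\le k$ they split into negative cycles of four links each, so
$$C_3\ge k2^{k-1}.\tag{5.2}$$

The pendant vertices are the first roots. They are taken in $R$ *rounds*, each containing one pendant vertex of every $(0,a)$. The other roots follow in any order.

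For $0\le j\le k$ let
$$S_j(a)=\{(j,b):b_i=a_i\text{ for all }i>j\}.$$
For $1\le j\le k+1$, the *block* $B_j(a)$ consists of the $2^j$ links with lower end in $S_{j-1}(a)$. The distinct blocks partition the links. For $j\le k$, let $B'_j(a)=B_j(a')$, where $a'$ differs from $a$ in coordinate $j$ only. Each vertex of $S_j(a)$ is the upper end of one link of $B_j(a)$ and one link of $B'_j(a)$.

**Lemma 5.4.** *Suppose that the current load is constant on each block and at most $1-\delta$ there, and that the next root is an unused pendant vertex at $(0,a)$. Then a $\Phi$-run can choose a flow of value $\delta$ with the following properties.*

(i) *It has load $u_j\ge0$ on every edge of $B_j(a)$, load $w_j\ge0$ on every edge of $B'_j(a)$, and no load on other links, where*
$$u_1=\delta,\qquad u_j=w_j+2u_{j+1}\quad(1\le j\le k).\tag{5.3}$$

(ii) *If $w_j>0$, then after the step the load of $B'_j(a)$ is at most that of some $B_i(a)$ with $i>j$.*

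**Proof.** The links of $B_1(a),\dots,B_k(a)$ and the pendant edge form a tree. After complementing variables we may assume that all its edges are positive. Two links of $B'_j(a)$ with a common lower end then have opposite signs. So do two links of $B_{k+1}(a)$ with a common upper end.

Given real numbers satisfying (5.3), let each link of $B_j(a)$ have outflow $u_j$ at its lower end, and let each link of $B'_j(a)$ have outflow $w_j$ at its upper end. The outflows cancel at the common ends just mentioned. With $2\delta$ on the pendant edge, this is a flow of value $\delta$, which we call *uniform*. The uniform flow with all $w_j=0$ is feasible and saturates the pendant edge. So the maximum value is $\delta$.

Now take any maximum flow. It vanishes on the other pendant edges, and its load is constant along each link. Let $u_j$ and $w_j$ be its average outflows at the same ends of the same links. Adding the outflow equations over the sets $S_j(a)$ gives (5.3). By convexity and monotonicity, the resulting uniform flow is feasible and has no larger cost or total weight.

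We can therefore choose a uniform flow that has minimum cost and, subject to this, least total weight. It is minimal. The numbers $2^ju_j$ and $2^jw_j$ form an ordinary flow along the path $S_0(a),\dots,S_k(a)$, with exits to a common sink. By minimality this flow contains no circulation, so all $u_j$ and $w_j$ are non-negative. This proves (i).

Suppose that (ii) fails for $j$. Decrease $w_j$ by a small $\varepsilon$, and increase $u_i$ by $2^{j-i}\varepsilon$ for all $i>j$. This preserves (5.3) and feasibility. It removes total weight $2^j\varepsilon L_j$, and it adds the smaller amount $2^j\varepsilon\sum_{i>j}L_i$ on edges of smaller load. The cost does not increase and the total weight decreases, a contradiction. □

**Proof of Theorem 5.3.** Use the flows of Lemma 5.4. Write the load of a block $B$ as $U(B)+W(B)$, where $U$ collects the contributions $u_j$ and $W$ the contributions $w_j$. A block of level $j$ equals $B_j(a)$ for $2^{j-1}$ vectors $a$, and $u_j\le2^{1-j}\delta$ by (5.3). Hence $U(B)$ grows by at most $\delta$ in each round.

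We claim that throughout round $t$ every block $B$ of level $j$ satisfies
$$U(B)+W(B)\le(t+k+1-j)\,\delta.\tag{5.4}$$
This is clear if $W(B)=0$, and in particular for $j=k+1$. Otherwise let $s\le t$ be the round of the last increase of $W(B)$. By Lemma 5.4(ii) and downward induction on $j$, the load of $B$ just after that increase was at most $(s+k-j)\delta$. Since then it has grown by at most $(t-s+1)\delta$, which proves (5.4). All loads on links thus stay at most $(R+k)\delta=1-\delta$, and the lemma applies in every step of the $R$ rounds.

After the last round, let $\Delta_j$ be the maximum of $R\delta-U(B)$ over the blocks of level $j$. Then $\Delta_1=0$, and (5.4) gives $W(B)\le\Delta_j+k\delta$ on level $j$. Let $B=B_{j+1}(a)$, and write $B'=B_j(a)$ and $B''=B'_j(a)$. Summing (5.3) over the steps whose block of level $j+1$ is $B$, we get
$$2U(B)=U(B')+U(B'')-W(B')-W(B'').$$
Hence $\Delta_{j+1}\le2\Delta_j+k\delta$, and so $\Delta_j\le(2^k-1)k\delta$ for all $j\le k+1$. The remaining weight of every edge on a link is therefore at most
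$$1-R\delta+(2^k-1)k\delta=(k2^k+1)\delta\le2^{-k}.$$

There are $(k+1)2^{k+1}$ links, and every cycle contains at least two of them. So the remaining steps collect at most $k+1\le2^k$. The pendant roots have collected $2^kR\delta<2^k$. Thus $\hat\rho\le2^{k+1}$, and (5.2) completes the proof. □

## 6. Conclusions

The difference between the iterated roof dual and the cubic dual can always be removed by the choice of the maximum flows, whatever the order of the roots. The choice of the roots is much less powerful. With flows of least total weight, even the best order may lose a factor of order $\sqrt n$, already for unweighted MAX-CUT problems of maximum degree three. Doubling prices reduce the worst loss to a logarithmic factor while keeping one flow computation per root.

Theorem 3.1 does not give a faster way of computing $C_3$, since it selects the flows by linear programming. We do not know whether a $\Phi$-run with well chosen roots can always come within a constant factor of $C_3$. We have also not tested the priced rule computationally; a comparison on the benchmark problems of [5] would be a natural next step.
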